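# MPC-based motion planning along blocked reference paths: sharp horizon bounds for static planar obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by mobile robots whose planned path is obstructed by objects missing from the map, we study model predictive control (MPC) with an artificial steady state tied to a reference path. The known convergence guarantee for this scheme requires a collision-free path, and it was left open how obstacle size, prediction horizon and local minima are related. We answer this question for a differential drive robot among static, separated planar obstacles that keep clear of the target, assuming globally optimal solutions and a sufficiently large offset weight. Let $D$ bound the diameter of the obstacles near the path, and let $w$ be the largest distance covered in one step. For convex obstacles, the worst-case horizon needed for convergence from every feasible state is $\pi D/(2w)+O(1)$. Letting the steady state deviate from the path lowers it to $D/w+O(1)$, which is optimal among obstacle-independent choices of steady states and costs. For non-convex obstacles, it is of order $D^2$. These results rest on a convergence theorem for general nonlinear systems that contains the known one.

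## I. Introduction

MPC with an artificial steady state [2] is attractive for local motion planning because it remains feasible with short horizons. Its classical convergence proof uses convexity, which obstacles destroy. Guarantees in non-convex domains have been obtained by optimizing a collision-free curve to the target online [3], [4], or by governing the reference along a given feasible path [5]. Lorenzen, Alamo, Mammarella and Dabbene [1] tie the artificial steady state to such a path. Their Theorem 1 gives convergence if the path is collision-free, the offset cost is convex, and a path point at distance $\epsilon$ can be reached at cost $O(\epsilon^\sigma)$ with $\sigma>1$.

Less is known when the path is blocked. The evidence in [6] is numerical. The guarantees in [7] and [8] concern different controllers, which generate a new path online or add an exploring trajectory. That a large terminal weight drives the steady state to better reachable ones goes back to Fagiano and Teel [9] and to Müller, Angeli and Allgöwer [10]. It is noted in [4] that escaping local minima in this way takes long horizons when obstacles are large. To our knowledge, the required horizon has not been determined. The authors of [1] report successful simulations with blocked paths and pose the relation between obstacle size, horizon and local minima as an open question.

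We first extend [1, Thm. 1] to blocked paths, non-convex offset costs and every $\sigma>0$. Our main contribution is then a set of matching upper and lower bounds on the horizon for a differential drive robot among static, separated obstacles that keep clear of the target. They cover the optimization problem of [1] and a relaxation that allows deviation from the path. For convex obstacles, we also find the order of the required offset weight, and we extend the leading constants to other vehicles under a maneuverability assumption and a safety margin. As in [1], the online problem is solved globally and collisions are checked at the sampling instants.

Section II fixes the setting, and Section III states the results. Section IV applies them to the robot of [1], and Section V concludes. The theorems are proved in the appendix.

## II. Problem Setup

Consider the system
$$x_{k+1}=f(x_k,u_k) \tag{1}$$
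with constraints
$$(x_k,u_k)\in\mathbb Z,\qquad x_k\in\mathbb F. \tag{2}$$
Here $\mathbb F$ is the set of *free* states, at which the robot meets none of the static obstacles $\mathbb O_i$. A global planner supplies a path $p(s)$, $s\in[0,1]$, in configuration space. The path may pass through obstacles.

**Assumption 1.**
1. The map $f$ is continuous, $\mathbb Z$ and $\mathbb F$ are closed, and the inputs admitted by $\mathbb Z$ form a compact set.
2. Each $p(s)$ corresponds to a unique steady state $(\bar x(s),\bar u(s))\in\mathbb Z$, and $\bar x$ is Lipschitz with constant $L>0$. The target $x_T=\bar x(1)$ is free.

For the geometric results, we write $x=(z,\theta)$, where $z\in\mathbb R^2$ is the position and $\theta$ collects the other states. Likewise, $\bar x=(\bar z,\bar\theta)$ and $x_T=(z_T,\theta_T)$. The obstacles are then open subsets of $\mathbb R^2$, already inflated by the radius of the robot, and $x$ is free if $z\notin\bigcup_i\mathbb O_i$. Given $R\ge0$ and $\delta>0$, an obstacle is *near* if its distance from $\bar z([0,1])$ is less than $R+\delta$.

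**Assumption 2.** Every obstacle has distance at least $2\delta$ from $z_T$. Every near obstacle has diameter at most $D$ and a path-connected complement. Its convex hull has distance at least $2\delta$ from $z_T$ and at least $3\delta$ from all other obstacles.

Obstacles that are not near, such as the walls avoided by the global planner, may have any size and shape.

## III. Main Results

### A. MPC Algorithm

A *reference* is a triple $r=(x_r,u_r,d_r)$, where $(x_r,u_r)\in\mathbb Z$ is a steady state and $d_r\ge0$ measures the remaining distance. It is free if $x_r$ is. Given a set $\mathcal R$ of references, the controller solves, at the current state $x$,
$$
\begin{aligned}
V_N(x)=\min\ &\sum_{l=0}^{N-1}\ell(\hat x_l-x_r,\hat u_l-u_r)+V_o(d_r)\\
\text{s.t. }&\hat x_0=x,\quad \hat x_N=x_r\in\mathbb F,\quad r\in\mathcal R,\\
&\hat x_{l+1}=f(\hat x_l,\hat u_l),\quad(\hat x_l,\hat u_l)\in\mathbb Z,\quad \hat x_l\in\mathbb F,\quad 0\le l<N,
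\end{aligned}\tag{3}
$$
and applies the first input of a minimizer. The scheme of [1] corresponds, after rescaling the argument of the offset cost $V_o$, to
$$\mathcal R_0=\{(\bar x(s),\bar u(s),L(1-s)):s\in[0,1]\}.$$
This set is compact by Assumption 1.

A feasible point of (3) is called a *plan*, and the sum in (3) is its *tracking cost*. Let $\mathbb X_N$ be the set of states that admit a plan. The scheme is *complete* if every closed-loop trajectory starting in $\mathbb X_N$ converges to $x_T$, whichever minimizers are selected.

**Assumption 3.** The set $\mathcal R$ is compact, and $\ell$ and $V_o$ are continuous and nonnegative. Moreover, $\ell(0,0)=0$ and $\ell(x,u)\ge\alpha(\|x\|)$ for some $\alpha\in\mathcal K_\infty$.

In particular, a maneuver that reaches $x_r$ in fewer than $N$ steps extends to a plan at no extra cost. Our controllability condition restricts the growth of the cost only at the target.

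**Assumption 4.** All references satisfy $\|x_r-x_T\|\le d_r$, and there are $b,\sigma,M>0$ and $\gamma\in(0,1]$ with the following properties.
1. Every $x$ with $\|x-x_T\|<\gamma$ admits a plan with $d_r=0$ and tracking cost at most $b\|x-x_T\|^\sigma$.
2. If $r$ is free and $d_r\ge\gamma$, then every free state in some neighborhood of $x_r$ admits a plan with a reference $r'$ satisfying $d_{r'}\le d_r-\gamma$ and with tracking cost at most $M$.

**Theorem 1.** *Let Assumptions 1 and 3 hold. From every $x_0\in\mathbb X_N$, Problem (3) stays feasible and (2) holds at all times. Moreover:*

*(a) The scheme is complete if every free reference with $x_r\ne x_T$ satisfies*
$$\limsup_{x\to x_r,\ x\in\mathbb X_N}V_N(x)<V_o(d_r), \tag{4}$$
*where $x=x_r$ is included in the limit. Conversely, completeness implies $V_N(x_r)<V_o(d_r)$ for these references.*

*(b) Let Assumption 4 hold and let $V_o(d)=\lambda d^\nu$ with $0<\nu\le\sigma$. For all sufficiently large $\lambda$, the scheme is complete and $x_T$ is asymptotically stable. If $\nu\ge1$, then $\lambda>\max\{b,M\gamma^{-\nu}\}$ suffices.*

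Requiring an improvement from a whole neighborhood, as in (4), follows an idea of [10]. The large-weight argument behind (b) is that of [9].

**Remark 1.** Part (a) contains [1, Thm. 1]. There, the path is free and $V_o$ is convex and positive definite. In addition, every $\bar x(s)$ is reachable from all $x$ within a fixed distance $\varepsilon$ at tracking cost at most $b\|x-\bar x(s)\|^\sigma$, with $\sigma>1$. Moving the reference from $d$ to $(1-\beta)d$ bounds the left side of (4) by
$$b(\beta d)^\sigma+(1-\beta)V_o(d),$$
which is less than $V_o(d)$ for small $\beta>0$. Closedness of $\mathbb F$ is used only for the existence of minimizers, which [1] presupposes, and for compactness of the set of free references, which is automatic on a free path.

If the controllability condition of [1] holds only with $0<\sigma\le1$, then part (b) applies with $\gamma=\min\{1,\varepsilon/2\}$ and $M=b\varepsilon^\sigma$.

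### B. Sufficient Horizons

To let the artificial steady state leave the path by a distance of up to $R$, we use
$$\mathcal R_R=\Big\{\big((y,\bar\theta(s)),\ \bar u(s),\ L(1-s)+\|y-\bar z(s)\|\big):\ s\in[0,1],\ \|y-\bar z(s)\|\le R\Big\}. \tag{5}$$
For $R=0$ this is $\mathcal R_0$. For $R>0$ it adds two decision variables. The triangle inequality gives $\|x_r-x_T\|\le d_r$.

The differential drive robot has heading $\theta\in\mathbb R$ and input $u=(v,\omega)$. Its only constraints in $\mathbb Z$ are $|v|\le\bar v$ and $|\omega|\le\bar\omega$. With step size $h$ and $e(\theta)=(\cos\theta,\sin\theta)$, its model is
$$z^+=z+hv\int_0^1e(\theta+th\omega)\,d\mu(t),\qquad\theta^+=\theta+h\omega, \tag{6}$$
where $\mu$ is a probability measure on $[0,1]$. This covers exact sampling, the Euler method and the Runge–Kutta method used in [1]. In one step, the position changes by at most $w=h\bar v$.

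**Theorem 2.** *Consider (6) with $\mathcal R=\mathcal R_R$ under Assumptions 1–3, and let $|\bar\theta(s)|\le\Theta$. Suppose that $\ell(x,u)\le c_2(\|x\|^q+\|u\|^q)$ with $q\ge2$, and that $V_o(d)=\lambda d^\nu$ with $1\le\nu\le q/2$. There is a constant $C$, depending only on $h,\bar v,\bar\omega,\delta,\Theta,q,c_2$, such that the scheme is complete and $x_T$ is asymptotically stable in each of the following cases.*

*(a) The near obstacles are convex, $R=0$, and*
$$N\ge\frac{\pi D}{2w}+C,\qquad\lambda\ge C(1+D)^{q+1}.$$

*(b) The near obstacles are convex, $R\ge D+3\delta$, and*
$$N\ge\frac Dw+C,\qquad\lambda\ge C(1+D)^{q+1}.$$

*(c) $R=0$, $N\ge C(1+D)^2$ and $\lambda\ge C(1+D)^{q+2}$.*

These bounds depend neither on the length of the path nor on the number of obstacles. Problem (3) involves only those parts of the obstacles that lie within distance $Nw$ of the robot. The theorem therefore covers initially unknown obstacles, provided that this neighborhood is known at every step.

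For other vehicles, we assume the ability to maneuver in a small space and to cruise along straight lines.

**Assumption 5.** Every $((y,\bar\theta(s)),\bar u(s))$ with $y\in\mathbb R^2$ is a steady state in $\mathbb Z$. There are $w,\varepsilon,\tau,H>0$ such that, from any state within distance $\varepsilon$ of any $(y,\bar\theta(s))$, any $(y',\bar\theta(s'))$ can be reached within $\mathbb Z$ in at most $\|y-y'\|/w+\tau$ steps. During this motion, $\|\theta\|\le H$ and the position stays within $\delta/2$ of the segment $[y,y']$.

**Theorem 3.** *Let Assumptions 1–3, 4.1 and 5 hold, let the near obstacles be convex, and let $V_o(d)=\lambda d^\nu$ with $0<\nu\le\sigma$. Discard from $\mathcal R_R$ all references closer than $\delta/2$ to an obstacle. There is $C=C(w,\tau,\delta)$ such that the scheme is complete for all sufficiently large $\lambda$ if either*

- *$R=0$ and $N\ge\pi D/(2w)+C\sqrt{1+D}$, or*
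- *$R\ge D+3\delta$ and $N\ge D/w+C\sqrt{1+D}$.*

### C. Necessary Horizons

A state $x\in\mathbb X_N\setminus\{x_T\}$ is a *trap* if every closed-loop trajectory starting at $x$ stays there forever. Set $\rho=3\delta+2w$.

**Theorem 4.** *Consider any system whose position changes by at most $w$ per step. Let $\mathcal R$, $\ell$ and $V_o$ be fixed before the obstacles are placed, let Assumptions 1 and 3 hold, and let $D\ge6\delta+9w$. Suppose that some reference has its position at distance at least $\rho$ from $z_T$, and let $V^*$ be the least offset cost of such references. In each case below, a single obstacle satisfying Assumption 2 creates a trap.*

*(a) $\mathcal R=\mathcal R_0$, the map $\bar z$ traverses a straight segment of length at least $D+3\delta$ injectively, and*
$$N\le\frac{\pi D}{2w}-1.$$
*The obstacle is a disc, and the trap is the start $\bar x(0)$.*

*(b) Either $N\le(D-3\delta)/w-4$, or $N$ is arbitrary, $\ell(x,u)\ge c_1\|x\|^q$ with $c_1,q>0$, and*
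$$V^*<\frac{c_1(D/2-3\delta-3w)^{q+1}}{(q+1)w}.$$
*The obstacle is a rectangle.*

*(c) $N<(\lfloor D/(3w)\rfloor-2)^2$. The obstacle is non-convex.*

*Parts (a) and (b) remain true if references are discarded as in Theorem 3.*

The traps in (b) and (c) are feasible steady states, but need not be the start of the path. For the robot (6), Theorems 2 and 4 determine the worst-case horizon needed for completeness as $D$ grows:

| Near obstacles | References | Horizon |
|---|---|---|
| convex | on the path, as in [1] | $\pi D/(2w)+O(1)$ |
| convex | best obstacle-independent set, attained by (5) | $D/w+O(1)$ |
| possibly non-convex | best obstacle-independent set, attained in order by $\mathcal R_0$ | order $D^2$ |

The exponent of the weight in Theorem 2(a) and (b) is also sharp when $\ell\ge c_1\|x\|^q$. Indeed, on a straight path with $\|\bar z(s)-z_T\|=L(1-s)$ we have $V^*\le\lambda\rho^\nu$, so Theorem 4(b) forces $\lambda$ to grow at least like $D^{q+1}$. A long horizon cannot compensate for a weight that is too small. Controllers that adapt the path or the offset cost to the obstacles, such as [3], [4], [7], are not subject to Theorem 4.

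## IV. Illustrative Example

Both examples are analytical and use the robot of [1], with $h=0.2$, $\bar v=0.31$ and $\bar\omega=1.9$. Thus $w=0.062$. We write $z=(\xi,\zeta)$ and take $\mathcal R=\mathcal R_0$.

### A. Obstacle Avoidance on a Blocked Path

We keep the box $(1,1.5)\times(-1,1)$ and the costs of [1], namely
$$\ell=\xi^4+\zeta^4+0.1\theta^4+v^4+\omega^4$$
and the offset cost $1000(1-s)^2$. We replace the path by $p(s)=(2.5s,0,0)$, which is blocked for $0.4<s<0.6$.

*For $N\le40$, the state $(1,0,0)$ is a trap.* Consider a plan from this state to a reference with $s\ge0.6$. Its first position with $\xi>1$ and its last position with $\xi<1.5$ both satisfy $|\zeta|\ge1$. It therefore needs at least
$$2\lceil1/w\rceil+\lceil(0.5-2w)/w\rceil=41$$
steps. With a shorter horizon, no reference with a smaller offset cost is reachable.

*For $N\ge63$, the scheme is complete.* We check (4). From $(1,0,0)$, drive along three sides of the box to $(1.5,0,0)$, using four quarter turns of five steps each and straight legs of 17, 9 and 17 steps. All inputs lie strictly within their bounds. The five terms of $\ell$ contribute at most $4$, $26.8$, $38.4$, $0.4$ and $121.8$, hence less than $192$ in total. The offset cost falls by $200$. Nearby free states have $\xi\le1$ and admit the same maneuver with slightly adjusted inputs, so (4) holds at $s=0.4$.

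At any other free $s<1$, steer to $\bar x(s+\beta)$, with $\beta>0$ small, by the four steps in the proof of Lemma 2(iii). For free states close to $\bar x(s)$, both translations are forward and remain free. As the state tends to $\bar x(s)$, the tracking cost tends to a value of order $\beta^4$, while the offset cost falls by order $\beta$. This gives (4).

### B. Quadratic Stage Costs

Let $\ell=\|x\|^2+\|u\|^2$, and take the sideways path $p(s)=(0,s,0)$ with $L=1$ and no obstacles. Every plan from $\bar x(s)$ to $\bar x(s')$ satisfies
$$|s'-s|\le h^2\sum_l|\hat v_l|\sum_l|\hat\omega_l|\le\tfrac12h^2N\sum_l\|\hat u_l\|^2.$$
Hence the controllability assumption of [1] fails for every $\sigma>1$. With $V_o=\lambda d^2$, the offset cost falls by at most $2\lambda d|s'-s|$, so every path point with $0<d<1/(\lambda h^2N)$ is a trap. This resembles the failure of quadratic costs found in [12].

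With $V_o=\lambda d$, Theorem 2 gives completeness for large enough $N$ and $\lambda$. Quadratic stage costs are thus admissible, and the condition $\nu\le q/2$ cannot simply be omitted.

## V. Conclusions and Future Work

The scheme of [1] does not need a collision-free path. For a differential drive robot among static, separated obstacles that keep clear of the target, we have determined the required horizon up to an additive constant in the convex case and up to a constant factor otherwise. The additive constant was not optimized and can dominate for small obstacles. In that situation, (4) can be checked directly, as in Section IV-A.

The question raised in [1] also concerns moving obstacles, and that part remains open. Occluded sensing, merely local solutions of (3), and the exact threshold for $0<R<D+3\delta$ are further topics for future work.

## Appendix

We begin with two lemmas and then prove the theorems in order. The letter $C$ denotes constants with the dependencies stated in the relevant theorem, and its value may change between occurrences.

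**Lemma 1.** *Let $K\subset\mathbb R^2$ be a compact convex body with $C^1$ boundary and diameter $D_K$. For $a,a'\in\partial K$, the shorter boundary arc between them has length at most*
$$\min\{\pi D_K/2,\ \|a-a'\|+D_K\}.$$

*Proof.* The first bound is classical. By Cauchy's formula, the perimeter is the integral of the width over directions in $[0,\pi]$, and so it is at most $\pi D_K$.

For the second bound, orient $\partial K$ counterclockwise. Its tangent angle $\psi$ is continuous and nondecreasing. Rotate the coordinates so that $\psi$ runs through $[-A,A]$ on the arc $\Gamma_1$ from $a$ to $a'$, and through $[A,2\pi-A]$ on the other arc $\Gamma_2$. If $A\in\{0,\pi\}$, one arc is a segment and the claim holds. Otherwise, for $|\psi|\le A$,
$$\cos\psi+\tan(A/2)|\sin\psi|=\frac{\cos(|\psi|-A/2)}{\cos(A/2)}\ge1.$$
Integrate this over $\Gamma_1$ with respect to arc length. On $\Gamma_2$, do the same with $\psi-\pi$ and $\pi-A$ in place of $\psi$ and $A$. In both cases the cosine integrates to the first coordinate of $a'-a$. With $X_i=\int_{\Gamma_i}|\sin\psi|$, we obtain
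$$|\Gamma_1|\le\|a-a'\|+X_1\tan(A/2),\qquad|\Gamma_2|\le\|a-a'\|+X_2\cot(A/2).$$
The sum $X_1+X_2$ is twice the vertical width of $K$. Therefore
$$\min\{X_1\tan(A/2),X_2\cot(A/2)\}\le\sqrt{X_1X_2}\le D_K.\qquad\blacksquare$$

**Lemma 2.** *In the setting of Theorem 2, let $H=\Theta+1+3\pi$ and $|\theta|,|\theta'|\le H$. Disregarding obstacles, the robot can move from $(z,\theta)$ to $(z',\theta')$, with all headings in $[-H,H]$, as follows.*

*(i) It can do so in at most $\|z-z'\|/w+C$ steps, with all positions on $[z,z']$. If $\|z-z'\|\le w$, only the positions $z$ and $z'$ occur.*

*(ii) If $z$ and $z'$ are joined by an arc of length $\Lambda$ on a $C^1$ convex boundary, it can do so in at most $\Lambda/w+C$ steps, with all positions within $\delta$ of the arc.*

*Furthermore:*

*(iii) For $N\ge4$, Assumption 4.1 holds with $\sigma=q/2$ and with constants $b$ and $\gamma\le\delta/2$ that have the same dependencies as $C$.*

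*Proof.* (i) Inputs with $v=0$ rotate the robot in place, and inputs with $\omega=0$ translate it along its heading. Rotate to the direction of the segment, translate in $\lceil\|z-z'\|/w\rceil$ steps, and rotate to $\theta'$. Each rotation takes at most $\lceil2H/(h\bar\omega)\rceil$ steps.

(ii) Parametrize the arc by length, and choose its tangent angle with $|\psi(0)|\le\pi$. Then $\psi$ is monotone and $|\psi|\le3\pi$. Let $\kappa=\min\{h\bar\omega,\delta/w\}$, and cut the arc into at most $\lceil2\pi/\kappa\rceil$ pieces, on each of which $\psi$ varies by at most $\kappa$.

Start a piece at its initial point with tangential heading. Subdivide it at parameters $t_j$ spaced $w$ apart, with the last gap possibly shorter, and apply
$$hv_j=t_{j+1}-t_j,\qquad h\omega_j=\psi(t_{j+1})-\psi(t_j).$$
These inputs are admissible, and the heading after $j$ steps is $\psi(t_j)$. In step $j$, the displacements of the robot and of the arc are both $hv_j$ times an average of unit vectors with angles between $\psi(t_j)$ and $\psi(t_{j+1})$. They thus differ by at most $w|h\omega_j|$, and the error accumulated over the piece is at most $w\kappa\le\delta$.

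At the end of the piece, remove this error by (i). Each piece takes at most its length divided by $w$, plus $C$, steps. The initial and final rotations add at most $C$ more.

(iii) The model is invariant under rigid motions, so choose coordinates with $x_T=0$. Let $x=(\xi,\zeta,\theta)$ and $\epsilon=\|x\|<\gamma\le1$. Use four steps:

1. Rotate to the heading $-\operatorname{sgn}(\zeta)\arcsin\sqrt{|\zeta|}$.
2. Drive forward by $\sqrt{|\zeta|}$, which makes the second coordinate zero.
3. Rotate to the heading $0$.
4. Drive to the origin.

Each rotation and translation has size at most $3\sqrt\epsilon$, and all positions and headings have norm at most $2\sqrt\epsilon$. If $3\sqrt\gamma\le\min\{w,h\bar\omega,\delta\}$, the inputs are admissible and the positions are free. The tracking cost is at most $b\epsilon^{q/2}$, where $b$ depends on $h,q,c_2$. Finally, decrease $\gamma$ so that $\gamma\le\delta/2$. $\blacksquare$

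### Proof of Theorem 1

*Feasibility.* Minimizers exist by continuity and compactness. Let $r_k$ be the optimal reference at time $k$. Shifting the optimal plan and appending its steady state gives a plan at time $k+1$. This proves recursive feasibility and (2), and it yields
$$V_N(x_{k+1})\le V_N(x_k)-\alpha(\|x_k-x_{r_k}\|). \tag{7}$$

*Part (a).* By (7), $x_k-x_{r_k}\to0$. Every subsequence has a further subsequence along which $r_k$ converges to a free reference $r$. Along it, $x_k\to x_r$ and $V_N(x_k)\ge V_o(d_{r_k})\to V_o(d_r)$. This contradicts (4) unless $x_r=x_T$. Hence $x_k\to x_T$.

Conversely, the constant plan at $x_r$ costs $V_o(d_r)$. If $V_N(x_r)\ge V_o(d_r)$, this plan is optimal, and $x_k\equiv x_r$ is a closed-loop trajectory.

*Part (b).* Let $r$ be free with $x_r\ne x_T$, so that $d_r>0$. If $d_r<\gamma$, Assumption 4.1 bounds the left side of (4) by $bd_r^\sigma\le bd_r^\nu$. Thus (4) holds for $\lambda>b$.

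If $d_r\ge\gamma$, Assumption 4.2 bounds the left side by $M+\lambda(d_r-\gamma)^\nu$. Since $d_r$ is bounded, $d_r^\nu-(d_r-\gamma)^\nu$ has a uniform lower bound $\Delta>0$, and we can take $\Delta=\gamma^\nu$ if $\nu\ge1$. Thus (4) holds for $\lambda>M/\Delta$.

For stability, put $\epsilon=\|x-x_T\|$. Every reference satisfies $\|x-x_r\|+d_r\ge\epsilon$, so
$$V_N(x)\ge\min\{\alpha(\epsilon/2),\lambda(\epsilon/2)^\nu\}.$$
Moreover, $V_N(x)\le b\epsilon^\sigma$ for $\epsilon<\gamma$. Stability now follows from (7). $\blacksquare$

### Proof of Theorem 2

By Lemma 2(iii) and Theorem 1(b), it suffices to verify Assumption 4.2 with $M\le C(1+D)^{q+1}$ in cases (a) and (b), and with $M\le C(1+D)^{q+2}$ in case (c). Our comparison plans follow obstacle boundaries, an idea familiar from the Bug algorithms [11].

Let $r$ be a free reference with parameters $(y,s)$ in (5). Let $x=(z,\theta)$ be free, with $\|x-x_r\|\le\min\{1,\delta/2\}$. We construct a plan to a reference $r'$, with parameters $(y',s')$, such that
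$$d_{r'}\le\max\{0,d_r-\delta/2\}. \tag{8}$$
Since $\gamma\le\delta/2$, this gives $d_{r'}\le d_r-\gamma$ whenever $d_r\ge\gamma$.

In case (b), we fix $s'$ first. Starting from $s$, increase $s'$ until $\|y-\bar z(s')\|=R$ or $s'=1$, and set $z_c=\bar z(s')$. By the Lipschitz property,
$$L(1-s')+\|y-z_c\|\le d_r.$$
It then suffices to reduce the distance to $z_c$ by $\delta/2$, or to reach $z_c$ if $s'=1$.

*Away from obstacles.* Suppose that $y$ has distance at least $\delta$ from all obstacles. If $R=0$, take $s'=\min\{1,s+\delta/(2L)\}$ and $y'=\bar z(s')$. In case (b), obtain $y'$ by moving $y$ toward $z_c$ by $\min\{\delta/2,\|y-z_c\|\}$. Then (8) holds. The segment $[z,y']$ lies within $\delta/2$ of $y$ and is free, so Lemma 2(i) provides a plan.

*Next to an obstacle.* Otherwise, $\operatorname{dist}(y,\mathbb O)<\delta$ for some obstacle $\mathbb O$, which is therefore near. Define
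$$K=\{z':\operatorname{dist}(z',\operatorname{conv}\mathbb O)\le2\delta\}.$$
This is a convex body with $C^1$ boundary and diameter at most $D+4\delta$. Its interior contains the closed disc of radius $\delta$ about $y$, but not $z_T$. By Assumption 2 and openness of the obstacles, no other obstacle meets $K$, and all points within $\delta$ of $\partial K$ are free. Lemma 2(ii) therefore lets the robot follow any arc of $\partial K$.

We first bring the robot to a point $a\in\partial K$. If $\mathbb O$ is convex, it moves from $z$ along an outward normal of $\mathbb O$. The distance to $\mathbb O$ grows at unit rate, so this segment is free and has length at most $2\delta$.

In case (c), take a curve from $z$ to $z_T$ that avoids $\mathbb O$, and stop it at its first point $a$ on $\partial K$. The resulting curve lies in $K$ and is free. Among all sequences of its points that lead from $z$ to $a$ with gaps at most $w$, choose one with the fewest points. Its even-numbered points are pairwise more than $w$ apart, since otherwise it could be shortened. Comparing areas shows that it has at most $C(1+D)^2$ points. By Lemma 2(i), the robot reaches $a$ in at most $C(1+D)^2$ steps, visiting only these positions.

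*Cases (a) and (c).* By continuity, there is $s'>s$ with $y'=\bar z(s')\in\partial K$. Since $L(s'-s)\ge\|y'-y\|\ge\delta$, inequality (8) holds. The robot follows the shorter arc from $a$ to $y'$, whose length is at most $\pi(D+4\delta)/2$ by Lemma 1.

*Case (b).* The point $z_c$ is not interior to $K$. This is clear if $z_c=z_T$. Otherwise $\|z_c-y\|=R\ge D+3\delta$, whereas every point of $K$ is closer than $D+3\delta$ to $y$.

Hence $[y,z_c]$ meets $\partial K$ in a point $a'$, and $c:=\|y-a'\|\ge\delta$. Since $\|a-a'\|\le c+3\delta$, Lemma 1 gives an arc from $a$ to $a'$ of length at most $D+7\delta+c$. The robot follows it until it has covered the length $D+8\delta$ or has reached $a'$, whichever comes first. Call the stopping point $y'$. The unused part of the arc has length at most $c-\delta$, so
$$\|y'-z_c\|\le c-\delta+\|a'-z_c\|=\|y-z_c\|-\delta.$$
Thus $(y',s')$ defines a free reference in $\mathcal R_R$ that satisfies (8).

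*Length and cost.* By Lemma 2, the maneuvers take at most $\pi D/(2w)+C$, $D/w+C$ and $C(1+D)^2$ steps in cases (a), (b) and (c), respectively. Their inputs are bounded, and their states lie within $C(1+D)$ of $x_{r'}$. Each step therefore costs at most $C(1+D)^q$, which gives the required bounds on $M$. $\blacksquare$

### Proof of Theorem 3

Decrease $\gamma$ so that $\gamma\le\delta/2$. Let $r$ be a retained reference with position $y$, and let $\|x-x_r\|\le\varepsilon$. Construct the route and the reference $r'$ of the previous proof with $z=y$.

Away from obstacles, the route is a segment within $\delta/2$ of $y$. Its $\delta/2$-neighborhood is free, and $r'$ is retained.

Next to an obstacle $\mathbb O$, the normal segment keeps a distance between $\delta/2$ and $2\delta$ from $\mathbb O$, so its $\delta/2$-neighborhood is free. Cut the subsequent arc into at most $C\sqrt{1+D}$ pieces, each of length at most $\sqrt{1+D}$ and with tangent variation at most $\delta/(2\sqrt{1+D})$. The distance from any point of a chord to its piece is at most the product of these two numbers, which is $\delta/2$. Hence the $\delta/2$-neighborhoods of the chords are free. The end point lies on $\partial K$, so $r'$ is retained.

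Apply Assumption 5 to the segment and to each chord in turn. The number of steps is at most the length of the route divided by $w$, plus $C\sqrt{1+D}$. The tracking cost is bounded uniformly in $r$ and $x$, because $\ell$ is continuous and its arguments stay bounded. Thus Assumption 4.2 holds, and Theorem 1(b) applies. $\blacksquare$

### Proof of Theorem 4

Set $\eta=\delta/2$ if references are discarded, and $\eta=0$ otherwise. Let $r$ be an available free reference with $x_r\ne x_T$. Suppose that every plan from $x_r$ to a reference with smaller offset cost has total cost greater than $V_o(d_r)$. Since the constant plan costs $V_o(d_r)$, every optimal plan then has zero tracking cost and is constant in the state. So $x_r$ is a trap. We verify this condition in each case.

*Part (a).* Center an open disc of diameter $D$ on the segment, with its boundary at distance $\eta$ from $\bar z(0)$. Every available reference other than the start lies behind the disc. To reach one, the robot must sweep the angle $\pi$ about the center.

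Projection onto the closed disc is nonexpansive, so a step between free positions sweeps at most $2\beta$, where $\sin\beta=w/D$ and $0<\beta\le\pi/2$. Using $\beta-\sin\beta\le\beta^3/6$ and $\sin\beta\ge2\beta/\pi$, we get $1/\sin\beta-1/\beta\le\pi^2/24$. Reaching another reference therefore requires
$$N\ge\frac\pi{2\beta}\ge\frac{\pi D}{2w}-\frac{\pi^3}{48}>\frac{\pi D}{2w}-1.$$

For the other two parts, let $r$ attain $V^*$. Choose coordinates $(\xi,\zeta)$ in which $z_T=0$ and $r$ has position $(\xi^*,0)$ with $\xi^*\ge\rho$. Every reference with smaller offset cost has a position of norm less than $\rho$.

*Part (b).* Let $E=\sqrt{D^2/4-w^2}$, so that $E\ge D/2-w>\rho$, and take
$$\mathbb O=(\rho-\eta-2w,\ \rho-\eta)\times(-E,E).$$
This rectangle has diameter $D$, has distance at least $2\delta$ from the target, and leaves $r$ available. Every available reference with smaller offset cost has $\xi\le\rho-\eta-2w$.

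A plan to such a reference crosses a strip of width $2w$. Some position $\hat z_j$ lies in the open strip, and hence has $|\zeta|\ge E$. Consequently,
$$j\ge E/w,\qquad\|\hat z_{j+i}-\hat z_N\|>E-\rho-iw\quad(0\le i\le N-j).$$
Taking $i=N-j$ gives
$$N>\frac{2E-\rho}{w}\ge\frac{D-3\delta}{w}-4,$$
which settles the first alternative. In the second, the tracking cost is at least
$$c_1\sum_{i\ge0}\max\{0,E-\rho-iw\}^q\ge\frac{c_1(E-\rho)^{q+1}}{(q+1)w}>V^*,$$
because $E-\rho\ge D/2-3\delta-3w$.

*Part (c).* Let $m=\lfloor D/(3w)\rfloor-2\ge1$, and consider the open square
$$Q=\big(\xi^*-2w,\ \xi^*+2w(m+1)\big)\times\big(-(m+2)w,\ (m+2)w\big).$$
Its diameter is at most $3w(m+2)\le D$, and its distance from the target is at least $3\delta$.

Define a polygonal corridor $\Gamma$ as follows. It runs from $(\xi^*,0)$ to $(\xi^*,mw)$. It then traverses the segments $\{\xi^*+2wi\}\times[-mw,mw]$ for $i=1,\dots,m$, using horizontal links of length $2w$ alternately at the top and the bottom. A last horizontal link leads to the right edge of $Q$. The open set $\mathbb O=Q\setminus\Gamma$ satisfies Assumption 2.

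A plan from $x_r$ to a reference with smaller offset cost must leave $\Gamma$. It can first do so only from the last link, since the other points of $\Gamma$ are at least $2w$ from $\partial Q$. Non-adjacent edges of $\Gamma$ are at least $2w$ apart, and adjacent edges are perpendicular. One step therefore advances by at most $\sqrt2\,w<2w$ along $\Gamma$. The last link begins after a length of more than $2m^2w$, so the plan needs at least $m^2$ steps. $\blacksquare$
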